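# On the number of directions of second-order radial-asymptotic proto-differentiability of Borwein perturbation maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find sharp bounds on the set of tangent directions in which a Borwein perturbation map can be second-order radial-asymptotic proto-differentiable. We let the second scale of the derivative tend to zero. This weakens the original notion, so the upper bounds cover both versions. Suppose that the feasible set map in objective space is locally Lipschitz. Let $d$ be the number of parameters plus the number of objectives minus one, or the number of parameters if the feasible values are totally ordered. Outside countably many affine pieces of the frontier, there is no such direction if $d=1$, there are at most four if $d=2$, and they form a null set if $d\ge3$. For $d\ge3$, at almost every remaining point, almost every great circle contains at most four of them, and their Hausdorff dimension is at most $d-2$. Smooth examples attain these bounds. For $d\ge3$ we also construct smooth examples, and convex ones, in which the directions have full dimension $d-1$ at every point of a Cantor set that countably many affine pieces cannot cover.

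**Mathematics Subject Classification.** 90C29, 90C31, 49J53, 28A78.

**Keywords.** Parametric vector optimization, Borwein perturbation map, radial-asymptotic derivative, proto-differentiability, ruled surface.

## 1. Introduction

Sensitivity analysis asks how the efficient values of a vector optimization problem respond to a change of parameter. The primal approach measures this response by tangent sets to the graph of the perturbation map, following Tanino [12] and Shi [11]. Luc, Soleimani-damaneh and Zamani [5] obtained semi-derivatives at uniformly efficient values. Recently, Bao and Cao [1] derived second-order formulas for efficient solution maps under an error bound.

Proto-differentiability, due to Rockafellar [9], requires the outer and inner tangent sets to agree. Tung studied its second-order version for perturbation maps in [14]. In [13] he introduced the radial-asymptotic derivative, whose two steps $t$ and $tr$ vary independently. Pham and Nguyen [8] defined the corresponding proto-differentiability and stated sufficient conditions for the Borwein perturbation map to have it at a given point in a given direction. Their main theorem assumes, among other things, that the feasible set map $F$ is locally Lipschitz and has totally ordered values.

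We ask for how many points and directions any theorem of this kind can hold, whatever further conditions it imposes. An affine frontier has the property in every tangent direction, so the question concerns the curved part of a frontier. The literal definition in [8] cannot be met in a nonzero parameter direction (Remark 2.3). We therefore work with the weaker requirement in which $r\to0$.

Let $F$ be locally Lipschitz, and let $d$ be as in the abstract. Theorem 3.5 gives the following bounds outside countably many affine pieces of the frontier.

- At every point, there is no tangent direction of proto-differentiability if $d=1$. There are at most four if $d=2$, and they form a null set if $d\ge3$.
- If $d\ge3$, then at almost every point, almost every great circle contains at most four such directions.
- For a differentiable frontier, the last assertion also holds $\mathcal H^s$-almost everywhere on each Borel set of finite $\mathcal H^s$-measure, for every $s>d-2$.

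Theorem 3.8 shows that these bounds are optimal for every ordering cone. The number four is attained. For $d\ge3$, "null" cannot be strengthened to the vanishing of any finer Hausdorff measure, and the third assertion fails for $s=d-2$. Theorem 3.9 treats arbitrary set-valued maps at points where the property holds in all tangent directions.

The link with geometry is that each direction of proto-differentiability produces a segment in the closure of the graph. Lines on smooth or algebraic surfaces are a classical subject. A triply ruled smooth surface is planar [2], and varieties with many lines were studied by Segre [10] and Landsberg [4]; see Zahl [15] for a discretized version. These results use smoothness or algebraicity. A perturbation map need have neither, and our segments are one-sided and arbitrarily short. Our main tool is a statement about an arbitrary map on the plane: the points of its graph from which five segments of the graph issue lie in countably many planes. The countable decomposition in its proof follows the pattern of Moore's triod theorem [7]. We pass to higher dimensions by the Marstrand–Mattila slicing method [6].

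Section 2 contains the definitions and relates proto-differentiability to segments. Section 3 contains the bounds and the examples.

## 2. Preliminaries

Let $P$, $X$, $Y$ be nonzero Euclidean spaces, and let $K\subset Y$ be a pointed closed convex cone with nonempty interior. The closed unit ball of $Y$ is $B_Y$, the unit sphere of $\mathbb R^d$ is $S^{d-1}$, and $\mathcal H^s$ is Hausdorff measure. The contingent cone to a set $S$ at $z$ is $T(S,z)$.

**Definition 2.1** (see [8]). A point $y\in\Omega\subset Y$ is *Borwein $K$-minimal* if $\operatorname{cl}\operatorname{cone}(\Omega-y)\cap(-K)=\{0\}$. These points form the set $\operatorname{BoMin}_K\Omega$.

**Definition 2.2** (compare [8, 13]). Let $G:P\rightrightarrows Y$, $z\in\operatorname{gph}G$ and $w\in P\times Y$. Consider the inclusions
$$z+t_nw+\tfrac12t_nr_na_n\in\operatorname{gph}G. \tag{2.1}$$
The *outer set* consists of all $a$ such that (2.1) holds for some $t_n,r_n\to0^+$ and some $a_n\to a$. The *inner set* consists of all $a$ such that, for all $t_n,r_n\to0^+$, (2.1) holds for some $a_n\to a$.

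The map $G$ is *second-order radial-asymptotic proto-differentiable*, or briefly *RA-differentiable*, at $z$ in the direction $w$ if the two sets coincide. Equivalently, the sets $(\operatorname{gph}G-z-tw)/(tr)$ converge in the Painlevé–Kuratowski sense as $t,r\to0^+$. It is *strongly RA-differentiable* if the same holds with $r_n\to0$ replaced by $t_nr_n\to0$.

If $w\notin T(\operatorname{gph}G,z)$, both sets in Definition 2.2 are empty. We therefore count only tangent directions.

**Remark 2.3.** In [8, Definitions 2.6 and 2.10], $r_n>0$ is arbitrary and $t_nr_np_n\to0$ is required, where $a_n=(p_n,y_n)$. This enlarges the outer set and shrinks the inner one. Hence that property implies strong RA-differentiability, which implies RA-differentiability. Our upper bounds apply to all three notions.

Some restriction on $r_n$ is needed. With the literal definition, the choice $r_n=2$ puts $-w$ in the outer set. The choice $r_n=1/t_n$ forces every element of the inner set to have zero $P$-component. So the two sets differ whenever the $P$-component of $w$ is nonzero.

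**Proposition 2.4.** *If $G$ is RA-differentiable at $z$ in a direction $w\in T(\operatorname{gph}G,z)$, then $0$ belongs to the inner set, and $z+[0,\varepsilon]w\subset\operatorname{cl}\operatorname{gph}G$ for some $\varepsilon>0$.*

*Proof.* Choose $t_n\to0^+$ and $w_n\to w$ with $z+t_nw_n\in\operatorname{gph}G$. Taking $r_n=\|w_n-w\|^{1/2}+1/n$ shows that $0$ is in the outer set, and hence in the inner set.

Suppose that $\delta_n:=\operatorname{dist}(z+t_nw,\operatorname{gph}G)>0$ along some sequence $t_n\to0^+$. For $r_n=\min\{1/n,\delta_n/t_n\}$, inclusion (2.1) forces $\|a_n\|\ge2$. This is a contradiction. □

**Definition 2.5.** For $\varphi:\mathbb R^d\to\mathbb R^l$ and $q\in\mathbb R^d$, put $\hat q=(q,\varphi(q))$ and
$$R_\varphi(q)=\{u\in S^{d-1}\mid \varphi\text{ is affine on }[q,q+\varepsilon u]\text{ for some }\varepsilon>0\}.$$
An *affine piece* is the graph of an affine map $\mathbb R^d\to\mathbb R^l$. A set is *countably affine* if countably many affine pieces cover it.

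If $\varphi$ is continuous, then $R_\varphi(q)$ is $\sigma$-compact. Proposition 2.4 has the following partial converse.

**Proposition 2.6.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be Lipschitz, $u\in R_\varphi(q)$ and $w=(u,\varphi'(q;u))$. If $\varphi$ is convex, it is RA-differentiable at $\hat q$ in the direction $w$. If $\varphi$ is $C^1$, it is strongly RA-differentiable there.*

*Proof.* We may assume that $\hat q=0$. For small $t$, the set $(\operatorname{gph}\varphi-tw)/(tr)$ is the graph of
$$b\mapsto\frac1r\left(\frac{\varphi(t(u+rb))}{t}-\varphi'(0;u)\right).$$
These functions vanish at $0$ and have a common Lipschitz constant, so it suffices to prove pointwise convergence. If $\varphi$ is $C^1$, they tend to $\nabla\varphi(0)b$ as $t\to0$ and $tr\to0$. If $\varphi$ is convex, the displayed expression is nondecreasing in both $t$ and $r$. It therefore tends to its finite infimum as $t,r\to0^+$. □

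For $d\ge3$, let $\nu$ be the invariant probability measure on the two-dimensional linear subspaces $\Pi\subset\mathbb R^d$. We also regard it as a measure on the great circles $\Pi\cap S^{d-1}$. Let $Q_\Pi$ be the orthogonal projection onto $\Pi^\perp$.

**Lemma 2.7** (see [6, Chapters 3 and 8–10]). *Let $d\ge3$.*

(a) *Let $\mu$ be a finite, compactly supported Borel measure on $\mathbb R^d$ with $\iint\|x-y\|^{2-d}\,d\mu\,d\mu<\infty$. For $\nu$-almost every $\Pi$, one has $\mu=\int_{\Pi^\perp}\mu_{\Pi,b}\,db$. For almost every $b$, the measure $\mu_{\Pi,b}$ is carried by $b+\Pi$. It is the weak limit, as $\varepsilon\to0$, of the restriction of $\mu$ to $\{\|Q_\Pi x-b\|\le\varepsilon\}$ divided by the volume of a $(d-2)$-ball of radius $\varepsilon$.*

(b) *One has $\nu\{\Pi\mid\|Q_\Pi x\|\le\varepsilon\}\le c(\varepsilon/\|x\|)^{d-2}$, with $c$ depending only on $d$.*

(c) *A $\sigma$-compact subset of $\mathbb R^{d-1}$ of Hausdorff dimension greater than $d-2$ has infinite intersection with each line in a family of lines of positive measure.*

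## 3. Directions of second-order radial-asymptotic proto-differentiability of the Borwein perturbation map

Given $f:P\times X\to Y$ and $C:P\rightrightarrows X$, put
$$F(p)=f(p,C(p)),\qquad \mathcal B(p)=\operatorname{BoMin}_KF(p).$$
The map $F$ is *Lipschitz* on a set $U$ if, for some $M$,
$$F(p)\subset F(p')+M\|p-p'\|B_Y\qquad\text{for all }p,p'\in U.$$

Fix $e\in\operatorname{int}K$ and a linear functional $\lambda$ that is positive on $K\setminus\{0\}$, with $\lambda(e)=1$. Put $Y_0=\ker\lambda$. We use one of two coordinate systems $P\times Y=\mathbb R^d\times\mathbb R^l$, and write $\pi$ for the projection onto $\mathbb R^d$.

- **General case.** Here $d=\dim P+\dim Y-1$ and $l=1$. For $\eta\in Y_0$, the point $(p,\eta+se)$ has coordinates $((p,\eta),s)$.
- **Ordered case.** If the values of $F$ on the parameter set considered are totally ordered by $K$, we may instead take $\mathbb R^d=P$ and $\mathbb R^l=Y$. This is hypothesis (vi) of [8, Theorem 3.6].

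**Proposition 3.1.** *If $F$ is Lipschitz on $U$, then in either case $\operatorname{gph}\mathcal B\cap(U\times Y)$ lies in the graph of a Lipschitz map $\varphi:\mathbb R^d\to\mathbb R^l$.*

*Proof.* Let $p,p'\in U$, $y\in\mathcal B(p)$ and $y'\in\mathcal B(p')$. Choose $y''\in F(p')$ with $\|y-y''\|\le M\|p-p'\|$.

In the general case, write $y=\eta+se$ and $y'=\eta'+s'e$, and choose $\rho>0$ with $e+\rho B_Y\subset\operatorname{int}K$. Minimality of $y'$ gives $y'-y''\notin\operatorname{int}K$. Therefore
$$\rho(s'-s)\le\|\eta-\eta'\|+M\|p-p'\|.$$
The same estimate holds with the two points exchanged.

In the ordered case, $y'$ is the least element of $F(p')$, so $\operatorname{dist}(y-y',K)\le M\|p-p'\|$. By symmetry, the same bound holds for $\operatorname{dist}(y-y',-K)$. Since $K$ is closed and pointed, the sum of these distances is at least a fixed positive multiple of $\|y-y'\|$.

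In both cases, McShane's extension theorem, applied to each component, completes the proof. □

Suppose that $F$ is Lipschitz near the parameter of $z\in\operatorname{gph}\mathcal B$. Define
$$\Lambda(z)=\left\{\frac{\pi w}{\|\pi w\|}\ \middle|\ 0\ne w\in T(\operatorname{gph}\mathcal B,z),\ \mathcal B\text{ is RA-differentiable at }z\text{ in the direction }w\right\}.$$
By Propositions 2.4 and 3.1, each such $w$ points along a segment of $\operatorname{gph}\varphi$. Thus $\pi w\ne0$, distinct rays $\mathbb R_+w$ give distinct elements of $\Lambda(z)$, and
$$\Lambda(z)\subset R_\varphi(\pi z). \tag{3.1}$$

The next three propositions bound the right-hand side. The first needs no regularity.

**Proposition 3.2.** *Let $\varphi:\mathbb R^2\to\mathbb R^l$ be any map, and let $E$ be the set of points $q$ at which $R_\varphi(q)$ has at least five elements.*

(i) *The set $E$ is a countable union of sets, called cells, with the following property. To each point $q$ of a cell one can assign a family $\mathcal P(q)$ of at most ten planes, each an affine piece spanned by two segments of $\operatorname{gph}\varphi$ issuing from $\hat q$. For any distinct $q,q'$ in the cell, either $\hat q'$ lies in a plane of $\mathcal P(q)$ or $\hat q$ lies in a plane of $\mathcal P(q')$. If $\varphi$ is continuous, the cells are compact.*

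(ii) *The set $\{\hat q\mid q\in E\}$ is countably affine.*

*Proof.* (i) Fix $\delta>0$, $\alpha\in(0,\pi/2)$, and five closed arcs $I_1,\dots,I_5$ of $S^1$, each shorter than a quarter circle, at mutual angular distance at least $\alpha$. Fix also a closed square of diameter at most $\delta\sin\alpha$. The associated cell consists of the points $q$ of the square such that, for each $i$, the map $\varphi$ is affine on $[q,q+\delta u_i(q)]$ for some $u_i(q)\in I_i$. Countably many cells cover $E$, and they are compact if $\varphi$ is continuous.

Lift these five segments to $\operatorname{gph}\varphi$. Let $\mathcal P(q)$ consist of the planes spanned by two lifted segments whose directions $u_i(q),u_j(q)$ are linearly independent. Each lifted segment lies in one of these planes.

Let $q\ne q'$ belong to the cell, and put $v=(q-q')/\|q-q'\|$. Define
$$v_i=\begin{cases}u_i(q'),&v\in I_i,\\ u_i(q),&v\notin I_i.\end{cases}$$
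If some $v_i$ equals $\pm v$, then either $u_i(q')=v$ or $u_i(q)=-v$. One of the two points then lies on a segment issuing from the other, and the assertion follows.

Otherwise, three of the five vectors $v_i$ lie in the same open half circle with endpoints $\pm v$. Relabel them as $v_1,v_2,v_3$, in order from $v$ to $-v$. If $v$ belonged to $I_2$ or $I_3$, that arc would contain $v_1$. Hence $v_2=u_2(q)$ and $v_3=u_3(q)$. Similarly, $-v\notin I_1$.

The vector $u_1(q')$ lies in the open arc from $v$ to $v_2$. If $v\in I_1$, this holds because $u_1(q')=v_1$. If $v\notin I_1$, it holds because $I_1$ is connected, contains $v_1$, and avoids $v$ and $v_2$.

For $j=2,3$, the ray from $q'$ in the direction $u_1(q')$ and the ray from $q$ in the direction $u_j(q)$ therefore form a nondegenerate triangle with base $[q',q]$. Its angle opposite the base is at least $\alpha$. By the law of sines, its other two sides have length at most $\|q-q'\|/\sin\alpha\le\delta$.

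Thus the first segment at $q'$ crosses both the second and the third segment at $q$. The two crossing points differ from $q$, so they differ from each other. The lifted segments also meet, because they all lie in $\operatorname{gph}\varphi$. The first lifted segment at $\hat q'$ consequently has two distinct points in a plane of $\mathcal P(q)$. That plane contains $\hat q'$.

(ii) Suppose that the lift of some cell is not covered by finitely many affine pieces. We can then choose $42$ of its points successively so that no three are collinear and no four lie in an affine piece. Indeed, at each step the forbidden points lie in finitely many affine pieces.

For each chosen $\hat q$, the planes of $\mathcal P(q)$ contain at most $20$ other chosen points. Part (i) gives $\binom{42}{2}\le42\cdot20$, which is false. □

**Proposition 3.3.** *Let $\varphi:\mathbb R^d\to\mathbb R^l$ be Lipschitz, with $d\ge1$. The points $\hat q$ for which $\mathcal H^{d-1}(R_\varphi(q))>0$ form a countably affine set.*

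*Proof.* At a point $x$ of differentiability, let $T_x$ be the affine piece tangent to $\operatorname{gph}\varphi$ at $\hat x$. For a nonempty affine subspace $V$, put $W(V)=\{x\mid V\subset T_x\}$. Call $V$ *heavy* if $W(V)$ has positive Lebesgue measure.

Every heavy subspace lies in a maximal one. If $V$ and $V'$ are distinct maximal heavy subspaces, then
$$W(V)\cap W(V')=W(\operatorname{aff}(V\cup V'))$$
is null. Hence there are only countably many maximal heavy subspaces, and each lies in some $T_x$.

If $\mathcal H^{d-1}(R_\varphi(q))>0$, then the open segments issuing from $q$ on which $\varphi$ is affine cover a set of positive measure. By Rademacher's theorem, $T_x$ exists at almost every point $x$ of this set. It contains the lift of the segment through $x$, and hence contains $\hat q$. Thus $\{\hat q\}$ is heavy. □

**Proposition 3.4.** *Let $d\ge3$, let $\varphi:\mathbb R^d\to\mathbb R^l$ be Lipschitz, and let $\mu$ be as in Lemma 2.7(a). Assume that $\varphi$ is differentiable $\mu$-almost everywhere. There is a countably affine set $A$ such that, for $\mu$-almost every $q$ with $\hat q\notin A$, almost every great circle contains at most four points of $R_\varphi(q)$, and $\dim_HR_\varphi(q)\le d-2$.*

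*Proof.* Choose a countable union $A$ of affine pieces that maximizes $\mu\{q\mid\hat q\in A\}$, and remove this set from $\mu$. We may then assume that
$$\mu\{q\mid\varphi(q)=\ell(q)\}=0\quad\text{for every affine map }\ell.$$
With $T_q$ as above, let $I$ be the Borel set of pairs $(q,q')$ of points of differentiability such that $\hat q'\in T_q$ or $\hat q\in T_{q'}$. By Fubini's theorem, $(\mu\times\mu)(I)=0$.

For an open set $O\subset\mathbb R^d\times\mathbb R^d$, Lemma 2.7(a), Fatou's lemma and Lemma 2.7(b) give
$$\begin{aligned}
\iint(\mu_{\Pi,b}\times\mu_{\Pi,b})(O)\,db\,d\nu(\Pi)
&\le c\liminf_{\varepsilon\to0}\varepsilon^{2-d}\iint_O\nu\{\Pi\mid\|Q_\Pi(x-y)\|\le2\varepsilon\}\,d\mu\,d\mu\\
&\le c'\iint_O\|x-y\|^{2-d}\,d\mu\,d\mu.
\end{aligned}$$
The last expression defines a finite measure that vanishes on $I$. By outer regularity, $(\mu_{\Pi,b}\times\mu_{\Pi,b})(I)=0$ for almost every $(\Pi,b)$. For almost every $(\Pi,b)$, the map $\varphi$ is also differentiable $\mu_{\Pi,b}$-almost everywhere.

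Fix such a pair and apply Proposition 3.2(i) to the restriction of $\varphi$ to $b+\Pi$. At a point $q$ of differentiability, every plane of $\mathcal P(q)$ lies in $T_q$. Hence any two points of differentiability in one cell, equal or not, form a pair in $I$. Each cell is therefore $\mu_{\Pi,b}$-null.

Integrating in $b$, we obtain
$$\mu\{q\mid\#(R_\varphi(q)\cap\Pi)\ge5\}=0\quad\text{for almost every }\Pi.$$
The set of pairs $(q,\Pi)$ with $\#(R_\varphi(q)\cap\Pi)\ge5$ is $\sigma$-compact, so Fubini's theorem proves the first assertion.

Central projection of an open hemisphere onto $\mathbb R^{d-1}$ preserves Hausdorff dimension. It maps great circles to lines and preserves null families of them. The second assertion now follows from Lemma 2.7(c). □

**Theorem 3.5.** *Let $F$ be locally Lipschitz on an open set $U\subset P$, and put $\Gamma=\operatorname{gph}\mathcal B\cap(U\times Y)$. Take $d=\dim P+\dim Y-1$, or take $d=\dim P$ if the values of $F$ on $U$ are totally ordered.*

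(i) *For every $z\in\Gamma$ outside a countably affine set, $\Lambda(z)$ is empty if $d=1$ and has at most four elements if $d=2$. If $d\ge3$, it lies in a $\sigma$-compact $\mathcal H^{d-1}$-null set, and so is also meagre.*

(ii) *Let $d\ge3$. For $\mathcal H^d$-almost every $z\in\Gamma$ outside a countably affine set, almost every great circle contains at most four points of $\Lambda(z)$, and $\dim_H\Lambda(z)\le d-2$.*

(iii) *Let $d\ge3$ and $s>d-2$, and let $E\subset\Gamma$ be a Borel set with $\mathcal H^s(E)<\infty$. Suppose that, near each point of $E$, the set $\Gamma$ is the graph of a differentiable map on an open subset of $\mathbb R^d$. Then the conclusion of* (ii) *holds for $\mathcal H^s$-almost every $z\in E$ outside a countably affine set.*

*Proof.* Cover $U$ by countably many open balls on which $F$ is Lipschitz. It suffices to treat one ball. Let $\varphi$ be given by Proposition 3.1, and use (3.1).

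Part (i) follows from Proposition 3.2(ii) when $d=2$, and from Proposition 3.3 otherwise.

For (ii), apply Proposition 3.4 to Lebesgue measure on balls. The differentiability hypothesis holds by Rademacher's theorem, and the Lipschitz map $q\mapsto\hat q$ sends null sets to $\mathcal H^d$-null sets.

For (iii), note that $\varphi$ is differentiable on the Borel set $\pi E$, which has finite $\mathcal H^s$-measure. By the upper density theorem [6, Theorem 6.2], $\pi E$ is, up to an $\mathcal H^s$-null set, a countable union of bounded Borel sets on each of which the restriction $\mu$ of $\mathcal H^s$ satisfies $\mu(B(x,r))\le cr^s$ for all $x$ and $r$. Since $s>d-2$, each such $\mu$ satisfies the hypothesis of Lemma 2.7(a). Apply Proposition 3.4 to each of them. □

We now show that Theorem 3.5 is optimal. The first step realizes a given function as a frontier.

**Proposition 3.6.** *Fix $P,Y,K$ and either coordinate system, and let $\varphi:\mathbb R^d\to\mathbb R$ be Lipschitz. Let $\eta$ range over $Y_0$ in the general case and over $\{0\}$ in the ordered case. Put $X=Y$, $f(p,x)=x$ and*
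$$C(p)=\{\eta+se\mid s\ge\varepsilon\varphi(p,\eta)\}.$$
*For small $\varepsilon>0$, the map $F=C$ is Lipschitz, $F(p)\subset\mathcal B(p)+K$, and*
$$\operatorname{gph}\mathcal B=\{(p,\eta+\varepsilon\varphi(p,\eta)e)\}.$$
*In the ordered case the values of $F$ are totally ordered. If $\varphi$ is convex, so is $\operatorname{gph}F$. If $\varphi$ is convex or $C^1$, then $\Lambda(z)=R_\varphi(\pi z)$ for every $z\in\operatorname{gph}\mathcal B$.*

*Proof.* Let $L$ be a Lipschitz constant of $\varphi$. For $y=\eta+\varepsilon\varphi(p,\eta)e$, the set $F(p)-y$ lies in the closed cone
$$\{\eta'+s'e\mid s'\ge-\varepsilon L\|\eta'\|\}.$$
Since $\lambda(k)\ge c\|k\|$ on $K$ for some $c>0$, this cone meets $-K$ only at $0$ when $\varepsilon$ is small. Thus $y\in\mathcal B(p)$. Every other point of $F(p)$ is such a point plus a positive multiple of $e$.

The last assertion follows from (3.1) and Proposition 2.6, because injective linear maps preserve set convergence. The remaining assertions are immediate. □

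**Lemma 3.7.** *Let $\mathcal C\subset\mathbb R$ be a Cantor set. Let $\Sigma_h\subset\mathbb R^d$, $h\in\mathcal C$, be pairwise disjoint sets such that $\{(h,q)\mid q\in\Sigma_h\}$ is compact. Let $\zeta$ be a polynomial curve with $\zeta(h)\in\Sigma_h$ for $h\in\mathcal C$. Then there is $\varphi\in C_c^\infty(\mathbb R^d)$, constant on each $\Sigma_h$, that agrees with any given affine function at only countably many of the points $\zeta(h)$.*

*Proof.* Choose relatively clopen sets $V_j\subset\mathcal C$ that separate points. The sets $\bigcup_{h\in V_j}\Sigma_h$ and $\bigcup_{h\notin V_j}\Sigma_h$ are compact and disjoint. Choose smooth functions $\chi_j$, supported in a common ball, with $\chi_j=1$ near the first set and $\chi_j=0$ near the second. Put
$$\varphi=\sum_jc_j\chi_j,\qquad 0<c_{j+1}\le c_j/3,\qquad c_j\|\chi_j\|_{C^j}\le2^{-j}.$$
Then $\varphi$ is smooth and constant on each $\Sigma_h$, with different values for different $h$. Its gradient vanishes on every $\Sigma_h$.

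Suppose that an affine function $\ell$ agrees with $\varphi$ at uncountably many $\zeta(h)$. The corresponding set of $h$ has infinitely many accumulation points, and the derivative of the polynomial $\ell\circ\zeta$ vanishes at each of them. So $\ell\circ\zeta$ is constant. This contradicts the injectivity of $\varphi\circ\zeta$ on $\mathcal C$. □

**Theorem 3.8.** *Fix $P,Y,K$ and either coordinate system. Each of the following situations occurs for a problem as in Proposition 3.6.*

(a) *For $d\ge2$, the frontier is $C^\infty$ and $\Lambda(z)=\{u\in S^{d-1}\mid u_1u_2=0\}$ on a set of positive $\mathcal H^d$-measure. This set meets every countably affine set in an $\mathcal H^d$-null set.*

(b) *Let $d\ge3$, and let $g$ be any Hausdorff gauge with $g(s)/s^{d-1}\to\infty$ as $s\to0$. There is a Cantor set of points $z\in\operatorname{gph}\mathcal B$, meeting every countably affine set in a countable set, at each of which $\mathcal H^g(\Lambda(z))>0$. One can arrange either that $\operatorname{gph}F$ is convex or that the frontier is $C^\infty$.*

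(c) *For $d\ge3$, the frontier is $C^\infty$ and contains a compact set $E$ with $0<\mathcal H^{d-2}(E)<\infty$ that meets every countably affine set in an $\mathcal H^{d-2}$-null set. At each $z\in E$, the great circles containing at least five points of $\Lambda(z)$ have positive measure.*

*In the $C^\infty$ examples, all the directions in $\Lambda(z)$ come from strong RA-differentiability.*

Part (a) attains the bounds four and $d-2$ of Theorem 3.5. Part (b), with $g(s)=s^{d-1}\log(1/s)$ near $0$, gives $\dim_H\Lambda(z)=d-1$. Part (c) excludes $s=d-2$ in Theorem 3.5(iii).

*Proof.* By Propositions 2.6 and 3.6, it suffices to construct Lipschitz functions $\varphi$ with the corresponding properties of $R_\varphi$.

**(a)** Take $\varphi\in C_c^\infty$ equal to $q_1q_2$ on the unit ball. For $\|q\|<1$, one has $R_\varphi(q)=\{u\mid u_1u_2=0\}$. In this ball, $\varphi$ agrees with an affine function only on a null set.

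**(b)** *Step 1: a Cantor set with large fibres.* Choose positive integers $k_j$ with $k_{j+1}\ge k_j+2$ and
$$g(s)\ge4^js^{d-1}\qquad\text{for }0<s\le2^{-k_j}.$$
Let $D\subset[0,1)$ be the compact set of numbers $\theta=\sum_i\theta_i2^{-i}$ whose binary digits satisfy $\theta_{k_j+1}=0$ for all $j$. Put
$$\kappa(\theta)=\tfrac16\sum_j\theta_{k_j}4^{-k_j},\qquad\mathcal C=\kappa(D).$$
Then $\mathcal C\subset[0,1]$ is a Cantor set.

Suppose that $j$ is the first index with $\theta_{k_j}\ne\theta'_{k_j}$. The following digit is zero in both numbers, so $|\theta-\theta'|\ge2^{-k_j-1}$. Also $|\kappa(\theta)-\kappa(\theta')|\le\frac29\,4^{-k_j}$. Hence
$$|\kappa(\theta)-\kappa(\theta')|\le|\theta-\theta'|^2. \tag{3.2}$$

On a fibre $D_h=\kappa^{-1}(h)$, only the digits in positions $k_j$ and $k_j+1$ are prescribed. Give the other digits independent uniform distributions. Suppose that $2^{-i-1}<s\le2^{-i}$ and $k_j\le i<k_{j+1}$. An interval of length $s$ then has mass at most
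$$2\cdot2^{-i}4^j\le4g(s)/s^{d-2}. \tag{3.3}$$

*Step 2: a family of triangles.* Write points of $\mathbb R^d$ as $(a,x)\in\mathbb R\times\mathbb R^{d-1}$. Let $\gamma(a)=c(a^3,\dots,a^{d+1})$, with $c>0$ so small that $\|\gamma''\|\le1$ on $[0,1]$. Put
$$\zeta(h)=(h,\gamma(h)),\qquad\tau_h(a)=\gamma(h)+\gamma'(h)(a-h).$$
Let $J$ be the compact set of pairs $(h,\omega)$ with $\omega\in S^{d-2}$, $\omega_1\in D$ and $h=\kappa(\omega_1)$. For $(h,\omega)\in J$, define
$$\Delta_{h,\omega}=\{(a,\tau_h(a)+\rho\omega)\mid0\le\rho\le1,\ |a-h|\le\rho/6\},$$
$$\ell_{h,\omega}(a,x)=\langle\omega,x-\tau_h(a)\rangle+2ha-h^2.$$
The set $\Delta_{h,\omega}$ is a triangle with apex $\zeta(h)$, and $\ell_{h,\omega}$ is affine.

Taylor's formula gives
$$\|\tau_h(a)-\tau_{h'}(a)\|\le\tfrac12(h-h')^2+|a-h||h-h'|.$$
Thus, for any $(h',\omega')\in J$, the following holds on $\Delta_{h,\omega}$:
$$\begin{aligned}
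\ell_{h,\omega}-\ell_{h',\omega'}
&=\tfrac\rho2\|\omega-\omega'\|^2-\langle\omega',\tau_h(a)-\tau_{h'}(a)\rangle+(h-h')^2+2(a-h)(h-h')\\
&\ge\tfrac12(h-h')^2+\tfrac\rho2\big(\|\omega-\omega'\|^2-|h-h'|\big)\\
&\ge\tfrac12(h-h')^2.
\end{aligned} \tag{3.4}$$
The last step uses (3.2).

*Step 3: the two functions.* The function $\varphi=\max_J\ell_{h,\omega}$ is convex and Lipschitz. By (3.4), it is affine on every $\Delta_{h,\omega}$, and $\varphi(\zeta(h))=h^2$ for $h\in\mathcal C$. An affine function composed with $\zeta$ is a polynomial with no quadratic term. It therefore agrees with $\varphi$ at only finitely many of the points $\zeta(h)$.

Inequality (3.4), used in both orders, also shows that triangles with different values of $h$ are disjoint. Apply Lemma 3.7 to $\Sigma_h=\bigcup_\omega\Delta_{h,\omega}$. This gives a second function $\varphi$, of class $C^\infty$, which is constant on every triangle. It agrees with any affine function at only countably many $\zeta(h)$.

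*Step 4: the directions.* For either function, $R_\varphi(\zeta(h))$ contains the normalizations of the vectors
$$(\sigma,\sigma\gamma'(h)+\omega),\qquad|\sigma|\le\tfrac16,\quad\omega=(\theta,\sqrt{1-\theta^2}\,\xi),\quad\theta\in D_h,\ \xi\in S^{d-3}.$$
Since $D$ is a compact subset of $[0,1)$, these directions form a bi-Lipschitz image of $[-\frac16,\frac16]\times D_h\times S^{d-3}$. Equip this product with Lebesgue measure, the measure of Step 1 and surface measure. By (3.3), the image measure gives mass at most a constant times $g(s)$ to every set of small diameter $s$. The mass distribution principle yields $\mathcal H^g(R_\varphi(\zeta(h)))>0$.

**(c)** Let $\mathcal C\subset[0,1]$ be a Cantor set of positive length. For $h\in\mathcal C$ and $i=1,\dots,5$, put
$$\omega_{h,i}=(\cos(i+h/2),\sin(i+h/2)),\qquad
\Sigma_h=\bigcup_{i=1}^5\{(a,\rho\omega_{h,i})\mid|a-h|\le\rho\le1\}\subset\mathbb R\times\mathbb R^2.$$
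The vectors $\omega_{h,i}$ are all distinct, so the sets $\Sigma_h$ are disjoint. Lemma 3.7, with $\zeta(h)=(h,0)$, gives a function $\varphi_0$. Put $\varphi(a,x,y)=\varphi_0(a,x)$ for $y\in\mathbb R^{d-3}$, and let $E$ be the lift of
$$\{(h,0,y)\mid h\in\mathcal C,\ \|y\|\le1\}.$$
Then $0<\mathcal H^{d-2}(E)<\infty$. For each fixed $y$, an affine function agrees with $\varphi(h,0,y)$ for only countably many $h\in\mathcal C$. By Fubini's theorem, every affine piece meets $E$ in an $\mathcal H^{d-2}$-null set.

The set $R_\varphi(h,0,y)$ contains every unit vector $(\sigma,\rho\omega_{h,i},y')$ with $\rho>0$ and $|\sigma|\le\rho$. Every plane $\Pi$ sufficiently close to the $x$-plane contains one such vector for each of the five values of $i$. □

If RA-differentiability is required in all tangent directions, the Lipschitz hypothesis can be dropped. The following result applies both to $\mathcal B$ and to the Borwein efficient solution map.

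**Theorem 3.9.** *Let $G$ be any set-valued map between Euclidean spaces, and put $S=\operatorname{cl}\operatorname{gph}G$. The points of $\operatorname{gph}G$ at which $G$ is RA-differentiable in every nonzero tangent direction are covered by countably many affine subspaces of dimension at most $\dim_HS$.*

*Proof.* There are only countably many isolated points of $S$. Let $z$ be a nonisolated point with the stated property, and put $T=T(S,z)\ne\{0\}$ and $S_t=(S-z)/t$. Let $T_j$ be the closed set of $w\in T$ such that
$$w\in S_t,\qquad|\operatorname{dist}(w+ra,S_t)-\operatorname{dist}(w+ra,S_{t'})|\le r/2$$
for all $t,t',r\in(0,1/j]$ and $\|a\|\le1$.

For $w\in T\setminus\{0\}$, the sets $(S_t-w)/r$ converge to a set containing $0$, so their distance functions converge uniformly on the unit ball. Together with Proposition 2.4, this shows that the $T_j$ cover $T\setminus\{0\}$. By Baire's theorem, there are $j$, $w_0\in T$ and $\rho\in(0,1/j]$ with $T\cap B(w_0,2\rho)\subset T_j$, where the balls are open.

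Put $t=1/j$. Then $T\cap B(w_0,\rho)\subset S_t$. Conversely, suppose that $x\in S_t\cap B(w_0,\rho)$ and $r=\operatorname{dist}(x,T)>0$. Then $r<\rho$, and a nearest point $w\in T$ belongs to $T_j$. Taking $a=(x-w)/r$ gives $\operatorname{dist}(x,S_{t'})\le r/2$ for all small $t'$. Hence $\operatorname{dist}(x,T)\le r/2$, a contradiction.

It follows that there is an open ball $V$, with rational centre and radius, such that
$$S\cap V=(z+T(S,z))\cap V\ne\emptyset.$$

Fix $V$, and let $z_0,\dots,z_k$ be affinely independent points that satisfy this identity. Choose $x\in S\cap V$, and apply to it successive dilations with centres $z_0,\dots,z_k$ and ratios close to $1$. Each dilation keeps the point in $S\cap V$. We obtain a smooth map of the ratios into $S$ whose partial derivatives at $(1,\dots,1)$ are the vectors $x-z_i$. Its rank there is at least $k$, so $k\le\dim_HS$.

Thus the points associated with a given $V$ span an affine subspace of dimension at most $\dim_HS$. There are countably many balls $V$. □

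**Remark 3.10.**

(i) Hypotheses (iv) and (vi) of [8, Theorem 3.6] put the problem in the ordered case of Theorem 3.5. No choice of the remaining hypotheses can give the conclusion of that theorem in more directions than Theorem 3.5 allows.

(ii) Requiring $r_n\to0$ does not by itself repair [8, Theorem 3.6]. Take $P=X=Y=\mathbb R$, $K=\mathbb R_+$, $C(p)=\{0\}$ and $f(p,x)=x+p^2$. All its hypotheses then hold at the origin in the direction $(1,0)$, but $\operatorname{gph}\mathcal B$ is a parabola and contains no segment. The term involving $(t_n/r_n)\nabla^2f$, which is discarded in the proof there, need not tend to zero.

(iii) The obstruction comes from allowing $r_n$ to be arbitrarily small compared with $t_n$. It does not affect the first-order results of [5] or the parabolic-scale results of [1, 14].

(iv) Theorem 3.9 has a convex precedent in Klee's characterization of locally polyhedral convex sets by the closedness of their cones of feasible directions [3].

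(v) For a $C^2$ frontier, $\Lambda(z)$ lies in the null cone of the Hessian. Theorem 3.5(ii) gives Lipschitz frontiers the same bound on great circles as a quadric cone, but does not show that $\Lambda(z)$ lies in one. We also do not know whether differentiability can be omitted from Theorem 3.5(iii) when $d-2<s<d$.
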